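# The Exact Minimax Regret of Mean Tracking Under Multiple Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of a piecewise-constant mean over $T$ rounds, with at most $S$ changes, sub-Gaussian proxy $\sigma^2$ and mean diameter $M$. Gafni, Iyengar and Zeevi (2026) placed the minimax regret between the orders $\sigma^2S\log(T/S)$ and $\sigma^2S\log T+M^2S$. They asked whether the smaller logarithm is achievable without knowing $T$ and $S$. We show that it is, and we determine the minimax regret including its leading constant, uniformly in $S$, $M$ and the dimension. For scalar data and fixed $M$, each change costs $(3+o(1))\sigma^2\log(T/S)$. When $M^2$ is comparable to $\sigma^2\log(T/S)$, the constant $3$ is replaced by an explicit function with infinitely many plateaus. Whenever $M\gtrsim\sigma$, the scalar value is attained by one anytime algorithm whose only input is $\sigma$.

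## 1 Introduction

### 1.1 Background

A learner tracking an abruptly changing mean pays twice for each change. It uses an outdated estimate until it notices the change, and it must then learn the new level. A change that goes unnoticed also contaminates the reference against which later data are tested.

Gafni, Iyengar and Zeevi (2026), henceforth GIZ, call this last effect *endogenous confounding*. They measure all three costs by cumulative squared error, with no condition on the spacing or minimum size of the changes. Their Anytime Tracking CUSUM (ATC) algorithm and their lower bound give, for $M\ge c_0\sigma$,

$$
c\,\sigma^2S\log(1+T/S)\le \mathcal R_T^\star\le C\,(\sigma^2S\log T+M^2S).
$$

These bounds differ in the logarithm, in the dependence on $M$, and in the constants. We close all three gaps.

### 1.2 Main contributions

**The exact minimax regret.** Theorem 4.3 gives an explicit quantity $V$ that matches the minimax regret up to universal constants for all $T,S,M,\sigma$ and every dimension. The ratio tends to one, uniformly, as the effective segment length grows. In particular, for scalar data and fixed $S$ and $M$,

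$$\mathcal R_T^\star=(3S+1+o(1))\,\sigma^2\log T .$$

**An anytime algorithm with the optimal constant.** The Evidence-Budget Tracker (EBT) restarts when accumulated evidence exceeds a linear budget. It knows none of $T,S,M$ and takes polylogarithmic time per round. Its guarantee (Theorem 4.1) settles the open question in Section 4.3 of GIZ.

**A sharp lower bound.** Theorem 4.2 forces the detection and estimation costs simultaneously, each with its exact constant. It needs no lower bound on $M/\sigma$.

**A separation from ATC.** The regret of ATC can exceed the minimax value by a factor of order $\log T/\log\log T$ (Proposition 3.2). A better analysis of that algorithm therefore cannot close the gap.

### 1.3 Related literature

**Online learning and coding in non-stationary environments.** The closest work is GIZ. We keep their model, their use of restarted averages, and the windows and van Trees prior of their lower bound. Baby and Wang (2019) use restarted averages under a total-variation constraint.

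Aggregation methods give logarithmic regret per switch for bounded data (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009; see also Zhang et al., 2025). There the logarithm is multiplied by the squared range of the data rather than by $\sigma^2$. For sub-Gaussian data, the analysis of Raj et al. (2020) pays $O(\log^2T)$ per segment.

The constant $3S+1$ has a precedent in source coding, where a parameter costs $\frac12\log T$ and a transition costs $\log T$ (Merhav, 1993; Shamir and Merhav, 1999). For continuous-time Gaussian observations, redundancy corresponds exactly to causal squared error (No and Weissman, 2013). That identity does not cover discrete-time prediction under sub-Gaussian noise, and our formula departs from the coding value for large jumps.

**Change detection and filtering.** Khasminskii and Zeitouni (1996) and Golubev (2000) give sharp Bayesian filtering asymptotics for known, slowly switching Markov chains. Our delay lower bound uses a change of measure in the manner of Lai (1998).

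Summing likelihood ratios goes back to Shiryaev (1963), and Chan and Walther (2013) compare such sums with scans. Additive corrections for scale appear in Dümbgen and Spokoiny (2001). Passing adaptively from $\log T$ to $\log(T/S)$ parallels the use of false discovery rates by Abramovich et al. (2006). The new steps here are a budget shared by all missed changes and a sharp bound on the loss of each change in terms of the budget it uses.

## 2 Problem formulation

The learner observes $X_t=\mu_t+Z_t\in\mathbb R^d$ for $t=1,\dots,T$. The noise vectors are independent and satisfy

$$\mathbb E e^{\langle u,Z_t\rangle}\le e^{\sigma^2\|u\|^2/2}\qquad(u\in\mathbb R^d),$$

with $\sigma>0$ known. Fix $1\le S<T$ and $M>0$. An environment in the class $\mathcal E$ has deterministic times $1=\tau_0<\dots<\tau_{S'+1}=T+1$, where $S'\le S$. Its mean equals $\theta_j$ on the segment $\mathcal I_j=[\tau_j,\tau_{j+1})$, and $\max_{i,j}\|\theta_i-\theta_j\|\le M$.

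A possibly randomized policy $\pi$ computes $\hat\mu_t$ from $X_1,\dots,X_{t-1}$. Define

$$
\mathcal R_T(\pi,\nu)=\mathbb E\sum_{t=2}^T\|\hat\mu_t-\mu_t\|^2,
\qquad
\mathcal R_T^\star=\inf_\pi\sup_{\nu\in\mathcal E}\mathcal R_T(\pi,\nu).
$$

GIZ also take the samples within a segment to be identically distributed. Our results hold with or without that restriction. Throughout, $c$ and $C$ denote positive universal constants.

The cost of detection is described by

$$
\Psi(M,h)=\max\{q\Delta^2:\ q\in\{1,2,\dots\},\ 0\le\Delta\le M,\ (q-1)\Delta^2\le h\}.\tag{1}
$$

To interpret (1), suppose that a jump of size $\Delta$ stays hidden while its observed energy is at most $h$. If $q-1$ samples do not reveal it, it spoils $q$ predictions.

We have $\Psi(M,0)=M^2$. For $h>0$, put $k=\lceil h/M^2\rceil$. Maximizing separately over $q\le k$ and $q>k$ gives

$$
\Psi(M,h)=\max\{kM^2,\ (1+1/k)h\},\tag{2}
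$$

attained with $q\in\{k,k+1\}$. As a function of $h$, this is continuous and piecewise linear with slopes in $[0,2]$. Consequently,

$$
\max\{M^2,h\}\le\Psi(M,h)\le M^2+h,\qquad
\Psi(M,h')\le\Psi(M,h)+2(h'-h)_+ .\tag{3}
$$

Finally, set

$$
\Lambda=\log\Big(1+\frac TS\Big),\qquad
L=\log\Big(1+\frac TS\min\Big\{1,\frac{M^2}{d\sigma^2}\Big\}\Big),\qquad
\eta=\sqrt{\frac{\log(2+L)}{L}},
$$

$$
V=d\sigma^2\log T+S\big[d\sigma^2L+\Psi(M,2\sigma^2L)\big].\tag{4}
$$

The three terms of $V$ pay for learning the first level, learning the later levels, and detecting the changes.

### 2.1 Illustrative regimes

Let $d=1$ and $x=M^2/(\sigma^2L)$. The cost per change in (4), in units of $\sigma^2L$, is as follows.

| Regime | $x\to0$ | $1\le x\le\frac32$ | $\frac32\le x\le2$ | $2\le x\le4$ | $x\ge4$ |
|---|---|---|---|---|---|
| Cost | $3$ | $4$ | $1+2x$ | $5$ | $1+x$ |

For every integer $k\ge1$, the cost equals $3+2/k$ on the plateau $2/k\le x\le2(k+1)/k^2$. On a plateau, a jump smaller than $M$ does the most damage because it stays hidden for one more round.

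## 3 The Evidence-Budget Tracker (EBT) algorithm

### 3.1 Algorithm structure

Write $\bar X_{s:t}$ for the average of $X_s,\dots,X_t$. Define

$$
\rho(w)=2\sqrt d+3+4\sqrt{\log\log_2(8w)},\qquad \phi(u)=e^{u^2/2}-1,
$$

$$
\epsilon_n=(\log(en))^{-1/2},\qquad
\mathcal W_n=\{\lceil(1+\epsilon_n)^i\rceil:i=0,1,\dots\}\cap[1,n].
$$

**Algorithm 1 (EBT).** Start with $r=1$ and $A=0$. After observing $X_t$, put $n_t=t-r+1$ and $m_t=\bar X_{r:t}$, and perform two phases.

1. *Detection phase.* Compute
$$
U_t=\max_{w\in\mathcal W_{n_t}}\Big(\frac{\sqrt w}{\sigma}\|\bar X_{t-w+1:t}-m_t\|-2\rho(w)\Big)_+ .
$$
Add $\phi(U_t)$ to $A$. Raise an alarm at $t$ if $A>4n_t$.
2. *Prediction phase.* Without an alarm, predict $\hat\mu_{t+1}=m_t$. After an alarm, predict $\hat\mu_{t+1}=X_t$ and reset $r=t+1$, $A=0$.

The rounds are thus divided into *blocks*, each ending at an alarm or at $T$.

**Computational considerations.** With the prefix sums of the current block stored, a round takes $O(d\log^{3/2}(en_t))$ operations.

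### 3.2 Balancing stability and adaptivity

When the mean is constant, the evidence $\phi(U_t)$ is typically small. The detector then runs forever with probability at least $1/2$, and its false alarms tend to come early, when restarting is cheap (Lemma A.3). After a change, the evidence grows exponentially in the observed energy of the jump. No union bound over restart times is needed.

### 3.3 The cost of missed detections

**Proposition 3.1 (Shared budget).** *On every sample path,*

$$
\sum_{t\le T:\ \text{no alarm at }t}e^{U_t^2/2}\le5T .
$$

*Proof.* If a block has $n$ rounds without an alarm, they are its first $n$ rounds, and their evidence totals at most $4n$. Add one for each round and sum over blocks. ∎

Informally, a hidden change of energy $\sigma^2h$ uses about $e^{h/2}$ of this budget. For $S$ changes, the average of $h$ can then hardly exceed $2\log(T/S)$. A test based on a maximum lets every change approach the full threshold separately, with the following consequence.

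**Proposition 3.2 (ATC is not rate optimal).** *Let $d=\sigma=1$ and $M=2$. There are environments with $S\sim T/(2\log T)$ changes on which ATC, with any tuning $\alpha\in(0,1)$, has regret $(\frac12+o(1))T$. For these parameters, $\mathcal R_T^\star\sim\frac32T\log\log T/\log T$.*

The proof is in Appendix A.6.

## 4 Regret analysis

### 4.1 Upper bound

**Theorem 4.1 (Regret upper bound for EBT).** *For all $d\ge1$, $1\le S<T$, $M>0$ and $\nu\in\mathcal E$,*

$$
\mathcal R_T(\mathrm{EBT},\nu)\le d\sigma^2(S+1)\Lambda
+S\Big(\sqrt{\Psi(M,2\sigma^2\Lambda)}+C\sigma\sqrt{d+\log(2+\Lambda)}\Big)^2 .
$$

*In particular, the regret is $O(d\sigma^2S\log(1+T/S)+M^2S)$.*

**Proof sketch.** We split the loss into a noise term and one term for each change. A martingale potential shows that a block of length $N$ contributes about $d\sigma^2\log N$ to the noise term. A change that uses an amount $A_j$ of the budget costs at most $\Psi(M,2\sigma^2\log(1+A_j))$ plus lower-order terms, however contaminated the preceding average is. Proposition 3.1 then controls the sum over changes. The full proof is in Appendices A.2 and A.3.

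### 4.2 Lower bound

**Theorem 4.2 (Regret lower bound).** *For all $d\ge1$, $1\le S<T$ and $M>0$, even under Gaussian noise,*

$$
\mathcal R_T^\star\ge\max\{c,\ 1-C\eta\}\,V .
$$

**Proof sketch.** The mean alternates between two levels whose distance is just below a maximizing $\Delta$ in (1). Each change time is drawn from roughly $e^L$ candidates, so reacting within the first $q$ rounds would cause too many false reactions. Each level also receives a small independent perturbation that must be estimated afresh. The two costs fall on disjoint sets of rounds, so they add. The full proof is in Appendix A.4.

### 4.3 Minimax regret and discussion

**Theorem 4.3 (Exact minimax regret).** *For all $d\ge1$, $1\le S<T$ and $M,\sigma>0$,*

$$
cV\le\mathcal R_T^\star\le CV,
\qquad
\Big|\frac{\mathcal R_T^\star}{V}-1\Big|\le C\sqrt{\frac{\log(2+L)}{L}} .
$$

*If $M^2\ge d\sigma^2$, EBT attains both upper bounds.*

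The proof is in Appendix A.5.

- By Theorem 4.1 and (3), EBT is asymptotically minimax whenever $L\to\infty$ and $\Lambda/L\to1$. This includes $T/S\to\infty$ with $M^2/(d\sigma^2)$ bounded away from zero.
- For fixed $d,M,\sigma$ and $T/S\to\infty$, the value is asymptotic to $\sigma^2[d\log T+(d+2)S\log(T/S)]$.
- Some condition such as $L\to\infty$ is needed for (4) to be exact. If $d=1$, $S=T-1$ and $T/S$ is thus near one, the learner can profitably hedge against a change in every round. For bounded $L$ we claim only the order.

## 5 Conclusion and future work

Formula (4) identifies the first-order cost of tracking under multiple change points. In the hard instances of Theorem 4.2 the changes are far apart. Allowing closely spaced or undetectable changes, and hence endogenous confounding, therefore adds nothing to the leading term.

The constants in $\rho$ were chosen for the proof, and we make no claim about performance at moderate horizons. For $M^2<d\sigma^2$, the policy that proves the uniform bound in Theorem 4.3 uses $M$. Removing that dependence and finding the second-order term remain open.

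## References

- Abramovich, F., Benjamini, Y., Donoho, D., Johnstone, I. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34.
- Baby, D., Wang, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. arXiv:1906.03364.
- Chan, H. P., Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* 23.
- Dümbgen, L., Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
- Gafni, T., Iyengar, G., Zeevi, A. (2026). The cost of learning under multiple change points. arXiv:2602.11406.
- Gill, R., Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Golubev, G. K. (2000). On filtering for a hidden Markov chain under square performance criterion. *Probl. Peredachi Inf.* 36(3).
- Hazan, E., Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.
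- Herbster, M., Warmuth, M. (1998). Tracking the best expert. *Mach. Learn.* 32.
- Howard, S., Ramdas, A., McAuliffe, J., Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.
- Hsu, D., Kakade, S., Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Khasminskii, R., Zeitouni, O. (1996). Asymptotic filtering for finite state Markov chains. *Stochastic Process. Appl.* 63.
- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.
- Merhav, N. (1993). On the minimum description length principle for sources with piecewise constant parameters. *IEEE Trans. Inform. Theory* 39.
- No, A., Weissman, T. (2013). Minimax filtering regret via relations between information and estimation. arXiv:1301.5096.
- Raj, A., Gaillard, P., Saad, C. (2020). Non-stationary online regression. arXiv:2011.06957.
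- Shamir, G., Merhav, N. (1999). Low-complexity sequential lossless coding for piecewise-stationary memoryless sources. *IEEE Trans. Inform. Theory* 45.
- Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8.
- Zhang, Y.-J., Zhao, P., Sugiyama, M. (2025). Non-stationary online learning for curved losses: improved dynamic regret via mixability. *ICML*.

## A Appendix

### A.1 Notation

By scaling, take $\sigma=1$. Then $\mathbb EZ_t=0$ and $\mathbb E\|Z_t\|^2\le d$. Finite noise sequences are extended by zeros when needed.

The function $\rho$ is increasing on $[1,\infty)$. The function $\rho(w)/\sqrt w$ is decreasing there, because $f(w)=\log\log_2(8w)$ satisfies $wf'(w)<1<f(w)$.

A block is *false* if it ends at an alarm and lies within one segment. Its last round is a *false alarm*. At most $S+1$ blocks are not false, since such a block is either the last one or contains both $\tau_j-1$ and $\tau_j$ for some $j\ge1$.

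Let $I_t$ indicate that $t$ and $t+1$ share both a block and a segment. Let $Y_t$ be the sum of $Z_i$ over those $i\le t$ that share both a block and a segment with $t$.

For a change $j\ge1$, put $\ell_j=|\mathcal I_j|$. Suppressing the index $j$, write

$$
\delta=\|\hat\mu_{\tau_j}-\theta_j\|,\qquad W_b=\sum_{i=\tau_j}^{\tau_j+b-1}Z_i .
$$

If there is an alarm at $\tau_j-1$, set $a=1$, $B=0$ and $\Gamma_j=\delta^2$. Otherwise let $a=n_{\tau_j-1}$, and let $B$ be the number of rounds of $\mathcal I_j$ strictly before its first alarm, with $B=\ell_j$ if it has none. In this case set

$$
\Gamma_j=\delta^2\sum_{b=0}^B\frac{a^2}{(a+b)^2}
+2\delta\sum_{b=1}^B\frac{a\|W_b\|}{(a+b)^2}
+\|Z_{\tau_j+B}\|^2\,\mathbf 1\{B<\ell_j\}.\tag{5}
$$

In both cases define

$$
A_j=\sum_{b=1}^B\exp\big(U_{\tau_j+b-1}^2/2\big),\qquad h_j=2\log(1+A_j).
$$

### A.2 Proof of Theorem 4.1

The proof uses five lemmas, which are proved in Appendix A.3.

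**Lemma A.1 (Regret decomposition).** *On every sample path,*

$$
\sum_{t=2}^T\|\hat\mu_t-\mu_t\|^2\le\mathcal N+\sum_{j\ge1}\Gamma_j,
\qquad
\mathcal N:=\sum_{t<T}I_t\frac{\|Y_t\|^2}{n_t^2}+\sum_{t\text{ false alarm}}\|Z_t\|^2 .
$$

**Lemma A.2 (Noise envelope).** *For any sequence of independent vectors $Z_i$ with sub-Gaussian proxy $1$, and real $u\ge1$, $x\ge0$,*

$$
\mathbb P\big(\exists w\ge u:\sqrt w\|\bar Z_{1:w}\|>\rho(w)+x\big)\le(\log_2(8u))^{-6}e^{-x^2/2-x},\tag{6}
$$

$$
\mathbb P\big(\exists w\ge1:\|Z_w\|>\sqrt{2\log w}+\rho(w)+x\big)\le e^{-x^2/2}.\tag{7}
$$

**Lemma A.3 (False alarms).** *Run EBT on an infinite sequence with constant mean, and let $N$ be its first alarm. Then*

$$
\mathbb P(N<\infty)\le\tfrac12,\qquad
\mathbb E\big[(d\log(eN)+\|Z_N\|^2)\mathbf 1\{N<\infty\}\big]\le Cd .
$$

**Lemma A.4 (Noise regret).** $\mathbb E\mathcal N\le d(S+1)\Lambda+CdS$.

For the last lemma, let $\chi_j\ge0$ be the smallest number such that, for all $1\le b\le\ell_j$ and $1\le w<\tau_j$,

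$$
\|W_b\|\le\sqrt b\,(\rho(b)+\chi_j),\qquad
\|Z_{\tau_j+b-1}\|\le\sqrt{2\log b}+\rho(b)+\chi_j,
$$

$$
\sqrt w\,\|\bar Z_{\tau_j-w:\tau_j-1}\|\le\rho(w)+\chi_j .
$$

Applying Lemma A.2 forward and backward from the deterministic time $\tau_j$ gives $\mathbb E\chi_j^2\le C$. Put

$$g_j=\rho(\ell_j)+\chi_j+\sqrt{2\log(2+h_j)} .$$

**Lemma A.5 (Cost of one change).** *On every sample path,* $\Gamma_j\le\big(\sqrt{\Psi(M,h_j)}+Cg_j\big)^2$.

We now combine the lemmas. For $x\ge1$,

$$
(\log x-\Lambda)_+\le xe^{-\Lambda}\le xS/T.\tag{8}
$$

The sums $A_j$ run over disjoint sets of rounds without alarms. Proposition 3.1 therefore gives $\sum_j(1+A_j)\le6T$. Also $\sum_j\ell_j\le T$. By (8),

$$
\sum_j(h_j-2\Lambda)_+\le12S,\qquad \sum_j(2\log\ell_j-2\Lambda)_+\le2S .
$$

Use (3), together with $\log(2+y)\le\log(2+2\Lambda)+(y-2\Lambda)_+$, to obtain

$$
\sum_j\Psi(M,h_j)\le S\Psi(M,2\Lambda)+24S,\qquad
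\mathbb E\sum_jg_j^2\le CS\big(d+\log(2+\Lambda)\big).
$$

Lemma A.5 and Minkowski's inequality yield

$$
\mathbb E\sum_j\Gamma_j\le S\Big(\sqrt{\Psi(M,2\Lambda)}+C\sqrt{d+\log(2+\Lambda)}\Big)^2.\tag{9}
$$

Insert (9) and Lemma A.4 into Lemma A.1, and absorb $CdS$ into the square. The final assertion of the theorem follows from (3) and $\Lambda\ge\log2$. ∎

### A.3 Proofs of lemmas

#### A.3.1 Proof of Lemma A.1

Consider the loss at round $t+1$. If $t+1=\tau_j$, the loss is $\delta^2$, which is included in $\Gamma_j$. Suppose instead that $t$ and $t+1$ lie in the same segment $\mathcal I_j$.

If there is an alarm at $t$, the loss is $\|Z_t\|^2$. Either this alarm is false, or its block began before $\tau_j$. In the latter case $t=\tau_j+B$, and the loss is the last term of (5).

If there is no alarm, then $I_t=1$. When the block began in $\mathcal I_j$, the error is $Y_t/n_t$. Otherwise $t=\tau_j+b-1$ with $1\le b\le B$, and

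$$
m_t-\theta_j=\frac{a(\hat\mu_{\tau_j}-\theta_j)+W_b}{a+b},\qquad Y_t=W_b,\qquad n_t=a+b.\tag{10}
$$

Expanding the square bounds the loss by $\|Y_t\|^2/n_t^2$ plus the $b$-th terms of the two sums in (5). ∎

#### A.3.2 Proof of Lemma A.2

We combine Gaussian linearization (as in Hsu et al., 2012) with peeling (see Howard et al., 2021). Let $\Sigma_n=Z_1+\dots+Z_n$, and let $G\sim N(0,I_d)$ be independent of the $Z_i$. For $0\le\lambda<1$,

$$
\mathbb Ee^{\lambda\|\Sigma_n\|^2/(2n)}
=\mathbb Ee^{\sqrt{\lambda/n}\,\langle G,\Sigma_n\rangle}
\le\mathbb Ee^{\lambda\|G\|^2/2}=(1-\lambda)^{-d/2}.
$$

Apply Doob's inequality to the submartingale $(e^{\lambda\|\Sigma_w\|^2/(2n)})_{w\le n}$, with $n=\lfloor v\rfloor$ and $1-\lambda=d/(\sqrt d+y)^2$. For $v\ge1$ and $y\ge0$, this gives

$$
\mathbb P\Big(\max_{w\le v}\|\Sigma_w\|>\sqrt v(\sqrt d+y)\Big)
\le(1+y/\sqrt d)^de^{-y\sqrt d-y^2/2}\le e^{-y^2/2}.\tag{11}
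$$

For $y\ge3$, cut $[v,2v]$ into $J=\lceil y^2\rceil$ equal intervals. The endpoints of each have ratio at most $1+1/J\le2$, and $y^2/(1+1/J)\ge y^2-1$. Applying (11) at each right endpoint gives

$$
\mathbb P\big(\exists w\in[v,2v]:\|\Sigma_w\|>\sqrt w(2\sqrt d+y)\big)
\le4y^2e^{-y^2/2}\le e^{-(y-2)^2/2}.
$$

Take $v=2^ku$ and $y=3+x+4\sqrt{\log(k+\log_2(8u))}$. The last bound is then at most $(k+\log_2(8u))^{-8}e^{-x^2/2-x}$. Summing over $k\ge0$ proves (6), since $\sum_k(k+3)^{-2}<1$.

For (7), apply (11) with $v=1$ to each $Z_w$, and use $\sum_ww^{-1}(\log_2(8w))^{-8}\le\sum_k(k+3)^{-8}<1$. ∎

#### A.3.3 Proof of Lemma A.3

Compute every $U_i$ with $r=1$, which does not alter the first alarm. Fix an integer $k\ge0$, and put $n=2^k$ and $v=n^{1/4}$. If $n/2<N\le n$, the evidence up to $N$ exceeds $2n$, while the evidence up to $\lfloor n/4\rfloor$ is at most $n$. Hence

$$
\sum_{n/4<i\le n}\phi(U_i)>n.\tag{12}
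$$

By (6), outside an event of probability at most $\max\{3,k+1\}^{-6}$, we have $\|\bar Z_{1:i}\|\le\rho(i)/\sqrt i$ for all $i>n/4$. Then $\sqrt w\|\bar Z_{1:i}\|\le\rho(w)$ for $w\le i$, and so $U_i\le\max\{\xi_i,\xi_i'\}$. Here $\xi_i$ and $\xi_i'$ are the maxima of

$$\big(\sqrt w\|\bar Z_{i-w+1:i}\|-\rho(w)\big)_+$$

over $w\le\min\{v,i\}$ and over $v<w\le i$, respectively. An empty maximum is zero. It follows that $\phi(U_i)\le Q_i+R_i$, where

$$
Q_i=\min\{\phi(\xi_i),v\},\qquad R_i=(\phi(\xi_i)-v)_++\phi(\xi_i').
$$

Integrate (6) against $\phi'(x)=xe^{x^2/2}$. Since $\phi(\sqrt k/2)\le v$, we obtain

$$
\mathbb EQ_i\le3^{-6},\qquad
\mathbb ER_i\le3^{-6}(1+\sqrt k/2)e^{-\sqrt k/2}+(3+k/4)^{-6}.
$$

The variables $Q_i$ and $Q_{i'}$ are independent when $|i-i'|\ge\lfloor v\rfloor$, and their covariance is always at most $3^{-6}v$. Thus $\operatorname{Var}(\sum_{i\le n}Q_i)\le2\cdot3^{-6}n^{3/2}$.

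Outside the exceptional event, (12) forces $\sum_{i\le n}Q_i>n/2$ or $\sum_{i\le n}R_i>n/2$. Chebyshev's and Markov's inequalities give

$$
\mathbb P(n/2<N\le n)\le
\frac1{\max\{3,k+1\}^{6}}+\frac{32}{3^6}2^{-k/2}
+\frac2{3^6}\Big(1+\frac{\sqrt k}2\Big)e^{-\sqrt k/2}+\frac2{(3+k/4)^6}.
$$

Summed over $k\ge0$, the four terms are at most $0.01$, $0.16$, $0.07$ and $0.01$. This proves the first claim.

The terms remain summable after multiplication by $k+1$, so $\mathbb E[\log(eN)\mathbf 1\{N<\infty\}]\le C$. By (7), there is a variable $\chi$ with $\mathbb E\chi^2\le2$ such that $\|Z_w\|^2\le C(d+\log(ew)+\chi^2)$ for all $w$. Taking $w=N$ proves the second claim. ∎

#### A.3.4 Proof of Lemma A.4

**Step 1: A potential.** Put $P_t=\|Y_t\|^2/(n_t-\frac12)$. Both $I_t$ and $n_{t+1}$ are determined by $X_1,\dots,X_t$. Moreover, $Y_{t+1}=I_tY_t+Z_{t+1}$, and $n_{t+1}=n_t+1$ when $I_t=1$. Since $(n-\frac12)^{-1}-(n+\frac12)^{-1}\ge n^{-2}$,

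$$
\mathbb E[P_{t+1}\mid X_1,\dots,X_t]\le P_t-I_t\frac{\|Y_t\|^2}{n_t^2}+\frac d{n_{t+1}-\frac12}.
$$

We have $\mathbb EP_1\le2d$ and $\sum_{n\le N}(n-\frac12)^{-1}\le2+\log N$. Writing $N$ for the length of a block and telescoping,

$$
\mathbb E\sum_{t<T}I_t\frac{\|Y_t\|^2}{n_t^2}\le d\,\mathbb E\sum_{\text{blocks}}(2+\log N).\tag{13}
$$

**Step 2: Summing over blocks.** By (8), the blocks that are not false contribute at most $d(S+1)(\Lambda+2)+dS$ to (13).

The event that a block starts at $r$ is independent of $Z_r,Z_{r+1},\dots$. If that block is false, its length is the first alarm time of the constant-mean detector driven by this noise. Let $K\le T$ be the number of blocks. Applying Lemma A.3 for each $r$ and summing gives $\mathbb EK\le S+1+\frac12\mathbb EK$, so $\mathbb EK\le2(S+1)$.

In the same way, the second claim of Lemma A.3 shows that false blocks contribute at most $Cd\,\mathbb EK\le CdS$ to (13) and to the expected false-alarm sum in $\mathcal N$. ∎

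#### A.3.5 Proof of Lemma A.5

Write $g=g_j\ge1$, $h=h_j$ and $\Psi=\Psi(M,h)$. The prediction $\hat\mu_{\tau_j}$ is the average of the preceding $a$ observations. Since $\rho(w)/\sqrt w$ decreases,

$$
\delta\le M+\frac{\rho(b)+\chi_j}{\sqrt b}\le M+\frac g{\sqrt b}
\qquad(1\le b\le\min\{a,\ell_j\}).\tag{14}
$$

If $B=0$, then $\Gamma_j\le(M+g)^2+g^2$, and the claim follows from $\Psi\ge M^2$. Assume from now on that $B\ge1$.

**Step 1: Error produces evidence.** Fix $1\le b\le B$, and let $t=\tau_j+b-1$ and $n=a+b$. Choose $w\in\mathcal W_n$ with $w\le b\le(1+\epsilon_n)w\le2w$. We have $\bar X_{t-w+1:t}-\theta_j=(W_b-W_{b-w})/w$. By (10) and the definition of $U_t$,

$$
\frac{a\sqrt w}{n}\delta
\le U_t+2\rho(w)+\frac{\|W_b\|+\|W_{b-w}\|}{\sqrt w}+\frac{\sqrt w\|W_b\|}{n}
\le U_t+6g .
$$

There is no alarm at $t$, so $U_t^2\le2\log(1+4n)\le4\log(en)$, that is, $\epsilon_nU_t\le2$. Multiplying the display by $\sqrt{b/w}\le1+\epsilon_n$ gives

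$$
\frac{a\sqrt b}{a+b}\,\delta\le U_{\tau_j+b-1}+14g.\tag{15}
$$

**Step 2: Evidence persists.** Set

$$
\beta=\min\{a,B\},\qquad D=\frac{a\sqrt\beta}{a+\beta}\,\delta,\qquad
A'=\sum_{b=1}^\beta\exp\big(U_{\tau_j+b-1}^2/2\big).
$$

The absence of an alarm gives $A'\le\beta+4(a+\beta)\le9a$. Also $\beta\le A'\le A_j\le e^{h/2}$.

Let $0<s\le\frac12$. The last $\lceil s\beta\rceil$ indices in $A'$ satisfy $b\ge(1-s)\beta$, and one of their terms is at most $A'/(s\beta)$. Applying (15) at that index gives

$$
\sqrt{1-s}\,D\le\sqrt{2\log\frac{A'}{s\beta}}+14g .
$$

First take $s=\frac12$ and use $A'\le9a$. Since $x\sqrt{\log(18/x)}$ is bounded on $(0,1]$,

$$
(\beta/a)D\le Cg.\tag{16}
$$

Next take $s=1/(2+h)$ and use $A'\le e^{h/2}$. We have $\sqrt{2\log(1/s)}\le g$, $(1-s)^{-1/2}\le1+s$ and $s\sqrt h\le1$. Hence $D\le\sqrt{h-2\log\beta}+Cg$. Adding (16),

$$
\sqrt\beta\,\delta=(1+\beta/a)D\le\sqrt{h-2\log\beta}+Cg.\tag{17}
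$$

The saving $2\log\beta$ will pay for the noise in the observation that triggers the alarm.

**Step 3: The case $B>a$.** Here (16) gives $\sqrt a\,\delta=2D\le Cg$. The first term of (5) is at most $(1+a)\delta^2\le Cg^2$. The second is at most

$$2\delta ag\sum_{b\ge1}(a+b)^{-3/2}\le4g\sqrt a\,\delta\le Cg^2 .$$

Since $B\le A_j$, the third is at most $(\sqrt{2\log(B+1)}+g)^2\le(\sqrt h+g)^2$. The claim follows from $h\le\Psi$.

**Step 4: The case $B\le a$.** Put $\Delta=\min\{M,\sqrt{(h-2\log B)/B}\}$. By (14) and (17), $\delta\le\Delta+Cg/\sqrt B$. The second term of (5) is at most $2\delta gB^{3/2}/a\le2g\sqrt B\,\delta$. Therefore

$$
\begin{aligned}
\Gamma_j&\le\big(\sqrt{B+1}\,\delta+g\big)^2+\big(\sqrt{2\log(B+1)}+g\big)^2\\
&\le\Big(\sqrt{(B+1)\Delta^2+2\log B}+Cg\Big)^2,
\end{aligned}
$$

by the triangle inequality in $\mathbb R^2$.

If $B\le2+h$, then $2\log B\le g^2$. Moreover, $(B+1)\Delta^2\le\Psi$, because the pair $(B+1,\Delta)$ is feasible in (1). If $B>2+h$, then $\Delta^2\le1$, and so $(B+1)\Delta^2+2\log B\le h+1$. In both cases the quantity under the root is at most $\Psi+g^2$. ∎

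### A.4 Proof of Theorem 4.2

Take $Z_t\sim N(0,I_d)$. We bound Bayes risks under priors supported on $\mathcal E$. Conditioning on the random seed, we may assume that the policy is deterministic. Let $e_1$ be a unit vector.

Let $\mathsf Q_s$ be the law on $\mathbb R^d$ with independent coordinates of density $(2/y)\cos^2(\pi x/y)$ on $[-y/2,y/2]$, where $y=s/\sqrt d$. Its support has diameter $s$, and each coordinate has Fisher information $4\pi^2d/s^2$.

We apply the van Trees inequality (Gill and Levit, 1995) to each coordinate, in the following form. If $\xi\sim\mathsf Q_s$, any estimator based on $i$ samples from $N(\xi,I_d)$ and on independent side information satisfies

$$
\mathbb E\|\hat\xi-\xi\|^2\ge\frac d{i+4\pi^2d/s^2}.\tag{18}
$$

#### A.4.1 The bound up to constants

We use three priors.

1. Take a constant mean drawn from $N(0,I_d)$. The Bayes risk at round $t$ is $d/t$, so $\mathcal R_T^\star\ge\sum_{t=2}^Td/t\ge\frac12d\log T$.
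2. Let $\mu_1=0$, draw $\mu_2,\dots,\mu_{S+1}$ independently and uniformly from $\{0,Me_1\}$, and keep the mean constant afterward. This gives $\mathcal R_T^\star\ge SM^2/4$.
3. Let $\mu_1=0$, and split the remaining rounds into $S$ segments of length at least $\lfloor(T-1)/S\rfloor\ge T/(4S)$. Draw their means independently from $\mathsf Q_M$. Summing (18) gives
$$
\mathcal R_T^\star\ge dS\log\Big(1+\frac{TM^2}{16\pi^2dS}\Big)\ge\frac{dSL}{16\pi^2}.
$$

Since $\Psi(M,2L)\le M^2+2L$, these bounds imply $\mathcal R_T^\star\ge cV$.

#### A.4.2 The sharp bound

We may assume that $L$ exceeds a large universal constant, since otherwise $1-C\eta\le0$ for suitable $C$. Put

$$\varepsilon=10\sqrt{(\log L)/L}\le\tfrac14,\qquad \kappa=\max\{1,d/M^2\},$$

so that $T/S=\kappa(e^L-1)$.

Choose $(q,\Delta)$ attaining $\Psi(M,2L)$ with $q\le k+1$, where $k=\lceil2L/M^2\rceil$. Then $q\le4\kappa L$. Also $q\Delta^2\ge kM^2$ by (2), so $\Delta^2\ge M^2/2$.

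**Step 1: The prior.** Let $H=\lfloor T/(2S+1)\rfloor\ge\kappa e^L/4$. Divide the first $(2S+1)H$ rounds into consecutive intervals $E_0,D_1,E_1,\dots,D_S,E_S$ of length $H$. Each $D_j$ begins with

$$K=\lfloor H/q\rfloor\ge e^L/(32L)$$

consecutive windows of length $q$. Let $\tau_j$ be the first round of a uniformly chosen window, and set

$$
\theta_j=G+(1-2\varepsilon)\Delta\,\mathbf 1\{j\text{ odd}\}\,e_1+\xi_j,
\qquad G\sim N(0,I_d),\quad \xi_j\sim\mathsf Q_{\varepsilon\Delta}.
$$

All these draws are independent. The diameter of the means is at most $M$, and every jump has size between $(1-3\varepsilon)\Delta$ and $(1-\varepsilon)\Delta$.

We count the loss on $E_0$, on the rounds of $D_j$ before $\tau_j+q$, and on $[\tau_j+q,\tau_j+H)$. These sets are disjoint.

**Step 2: Estimation.** Revealing $\xi_0$ shows that the expected loss on $E_0$ is at least

$$\sum_{t=2}^H\frac dt\ge d\log(H/2)\ge d\log T-CdS .$$

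For $j\ge1$, reveal all draws except $\xi_j$, and put $\lambda=4\pi^2d/(\varepsilon\Delta)^2\le C\kappa L$. By (18), the expected loss on $[\tau_j+q,\tau_j+H)$ is at least

$$
\sum_{i=q}^{H-1}\frac d{i+\lambda}\ge d\log\frac{H+\lambda}{q+\lambda}\ge d\big(L-\log(CL)\big).
$$

**Step 3: Detection.** Condition on all the means and on all change times except $\tau_j$. Put $J=\|\theta_j-\theta_{j-1}\|$. For the observations up to the end of $D_j$, let $\mathbb P_i$ be the law when window $i$ is chosen, and let $\mathbb P_0$ be the law with no change in $D_j$.

A round $t$ in window $i$ is counted when the chosen window is $i$ or one of the $K-i$ later windows. Its contribution is

$$
\frac1K\Big(\mathbb E_i\|\hat\mu_t-\theta_j\|^2+(K-i)\,\mathbb E_0\|\hat\mu_t-\theta_{j-1}\|^2\Big)
\ge\frac{J^2}K\,\mathbb E_i\frac u{1+u}.\tag{19}
$$

Here $u=(K-i)e^{-\zeta}$, and $\zeta$ is the log-likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for $X_1,\dots,X_{t-1}$. The inequality follows by changing measure and using

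$$\min_y\big(\|y-\theta_j\|^2+u\|y-\theta_{j-1}\|^2\big)=\frac{J^2u}{1+u}.$$

At most $q-1$ post-change samples have been seen by round $t$. Under $\mathbb P_i$, therefore, $\zeta\sim N(v/2,v)$ with $v\le(q-1)J^2\le2(1-\varepsilon)L$. With probability at least $1-1/L$,

$$
\zeta\le v/2+\sqrt{2v\log L}\le L-8\sqrt{L\log L}.
$$

On this event, if $i\le(1-1/L)K$, then $u\ge e^{8\sqrt{L\log L}}/(32L^2)\ge L$. There are at least $(1-2/L)K$ such windows, each with $q$ rounds. Summing (19) over them gives at least

$$
qJ^2(1-2/L)(1-1/L)^2\ge(1-C\varepsilon)\Psi(M,2L).
$$

**Step 4: Adding the costs.** Steps 2 and 3 give

$$
\mathcal R_T^\star\ge d\log T-CdS+dS\big(L-\log(CL)\big)+(1-C\varepsilon)S\Psi(M,2L)\ge(1-C\eta)V.\qquad∎
$$

### A.5 Proof of Theorem 4.3

The lower bounds are Theorem 4.2. For $L\ge\log2$, both upper bounds follow once a policy has regret at most

$$
d\log T+dSL+S\Big(\sqrt{\Psi(M,2L)}+C\sqrt{d+\log(2+L)}\Big)^2.\tag{20}
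$$

Indeed, $d+\log(2+L)\le3\eta^2dL$ and $\eta\le C$ in this range, so (20) is at most $(1+C\eta)V$.

**Case 1: $M^2\ge d$.** Here $L=\Lambda\in[\log2,\log(2T)]$, and Theorem 4.1 gives (20) for EBT.

**Case 2: $M^2<d$ and $L\le1$.** The average of all past observations has regret at most $d(1+\log T)+TM^2$. Since $TM^2=dS(e^L-1)\le2dSL$, this is at most $CV$. Both upper bounds follow, because $\eta$ is bounded away from zero for $L\le1$.

**Case 3: $M^2<d$ and $L>1$.** Put $p=\lceil d/M^2\rceil$. Then $p\le T$ and $pM^2\le2d$. Group the rounds into $T'=\lceil T/p\rceil$ batches of length $p$, extending the last segment if necessary.

During the first batch, predict the running average. This costs at most $d\log p+Cd$. Run EBT on the batch averages multiplied by $\sqrt p$, which have proxy $1$ and mean diameter at most $\sqrt{2d}$. Throughout each later batch, output EBT's prediction divided by $\sqrt p$.

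The loss on such a batch is EBT's loss plus the sum of squared deviations of $\mu_t$ from its batch average. That sum is nonzero for at most $S$ batches, and its total is at most $SpM^2\le2dS$.

To bound EBT's loss, make each batch containing a change point a segment by itself, and call it a *singleton*. Let the maximal runs of remaining batches be the other segments. The lemmas apply to this segmentation, since they never require adjacent levels to differ. Put $\Lambda'=\log(1+T'/S)$.

- A block that crosses a segment boundary contains one of the at most $S$ singletons. Thus at most $S+1$ blocks are not false, and Lemma A.4 holds with $\Lambda'$ in place of $\Lambda$.
- At most $S$ runs follow a singleton. The derivation of (9) bounds the sum of their costs, with $\sqrt{2d}$ and $\Lambda'$ in place of $M$ and $\Lambda$.
- For a singleton, (5) gives $\Gamma_j\le3\delta^2+2\|Z_{\tau_j}\|^2$, and (14) gives $\delta\le\sqrt{2d}+\rho(1)+\chi_j$. Hence $\mathbb E\Gamma_j\le Cd$.

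By Lemma A.1 and (3), the total regret is at most

$$
d\log p+d(S+1)\Lambda'+S\Big(\sqrt{2d+2\Lambda'}+C\sqrt{d+\log(2+\Lambda')}\Big)^2+CdS .
$$

Finally, $\Lambda'\le L+\log2$, $\Lambda'+\log p\le\log(3T)$ and $2L\le\Psi(M,2L)$. These inequalities give (20). ∎

### A.6 Proof of Proposition 3.2

Take zero noise, which has proxy $1$. Let $\mu_t=0$ for $t\le T/2$. Afterward, let the mean alternate between $+1$ and $-1$ in runs of length $\ell=\lfloor\log T\rfloor$, starting with $+1$. Then $S\sim T/(2\log T)$, and every partial sum $G_i=\sum_{t\le i}X_t$ lies in $[0,\ell]$.

Before its first restart, ATC with $n$ samples raises an alarm only if, for some $1\le i<n$,

$$
\frac n{i(n-i)}\Big(G_i-\frac inG_n\Big)^2\ge6\log n
$$

(GIZ, Section 3.1). For $n\le T/2$ the left side is zero. For $n>T/2$, put $u=\min\{i,n-i\}$. Then

$$\frac n{i(n-i)}\le\frac2u,\qquad \Big|G_i-\frac inG_n\Big|\le\min\{\ell,2u\}.$$

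The left side is therefore at most $4\ell$, which is less than $6\log n$ when $T\ge8$.

Thus ATC never restarts, and its predictions are $O(\ell/T)$. Its regret is $(\frac12+o(1))T$. On the other hand, $L\sim\log\log T$, so Theorem 4.3 and (3) give $\mathcal R_T^\star\sim3SL\sim\frac32T\log\log T/\log T$. ∎
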